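# Mixed batches and maximum likelihood in GAN training

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) trained with the non-saturating loss follow the gradient of a mode-seeking divergence. Lucas et al. (2018) reduced mode dropping by asking the discriminator for the fraction of real samples in a mixed batch. We ask what the generator then optimizes. Against the optimal discriminator, its update is exactly a positive combination of gradients of skew Kullback–Leibler (KL) divergences. As the batch size $B$ grows, pure batches lead to the reverse KL divergence. Mixed batches lead instead to *maximum likelihood*, at rate $1/\log B$, whenever the $\chi^2$ divergence between data and model is finite. We find the exact rate for a wide class of mixing laws, with no moment assumption on the density ratio. Making a fixed share of the batches entirely fake removes the $\chi^2$ condition for convergence. Under that condition it improves the rate to $B^{-1/2}$, which no fixed mixing law can beat.

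## 1. Introduction

When a generative model cannot fit the data exactly, the training criterion decides what is lost. Maximum likelihood heavily penalizes missing modes, while the reverse KL divergence tolerates them. Standard non-saturating GAN training (Goodfellow et al., 2014) is of the second kind (Arjovsky & Bottou, 2017; Shannon et al., 2020).

Lucas et al. (2018) proposed a remedy called *batch smoothing*. For each batch they draw a ratio $p$ and make each sample real with probability $p$. The discriminator $D$ predicts the real fraction of the batch, and the generator increases $\mathbb E\log D$. They computed the optimal discriminator and observed that the *value* of the generator objective is then, up to sign and a constant, a KL divergence between two distributions on batches.

This does not identify the *direction* of training. The generator differentiates its objective with the discriminator frozen. Since the game is not zero-sum, the result differs from the gradient of that value. Which divergence does mixed-batch training descend, and is there a reason for it to cover modes?

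We answer this question in the usual idealized setting, with an optimal discriminator and population expectations. The results are as follows.

- For every batch size, we give an exact formula for the generator update as a mixture of skew KL gradients.
- We show that mixing reverses the large-batch limit. Pure batches give the reverse KL gradient. The unmodified method of Lucas et al. gives the log-likelihood gradient, multiplied by $\log B/(2\chi^2)$ for uniform mixing, provided the $\chi^2$ divergence is finite.
- We give a necessary and sufficient condition for convergence to maximum likelihood, with matching upper and lower bounds on the rate. It covers all batch smoothing and beta laws, heavy-tailed density ratios, and entirely dropped modes. Uniform mixing is the critical case.
- We show that combining pure and mixed batches attains the best possible rate.

## 2. Related work

For single samples, Arjovsky & Bottou (2017) computed the non-saturating update. Shannon et al. (2020) identified it with the gradient of $\mathrm{KL}(\frac{P+Q}2\|P)$, where $P$ is the data distribution and $Q$ the model, and showed that this divergence is mode-seeking. They also stressed the difference between values and gradients. Their formula is the case $B=1$ of Proposition 1.

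Pure batches have been studied through the value of the game. Huszár (2016) noted that passing to batches only rescales a KL objective. Lin et al. (2018) proved that total variation between product distributions penalizes mode collapse. Neither treats mixed batches.

Maximum likelihood can be built into a GAN by changing the generator loss (Goodfellow, 2014; Nowozin et al., 2016; Poole et al., 2016). Related methods apply normalized importance weights within a batch (Che et al., 2017; Hu et al., 2017). The closest phenomenon to ours occurs in variational inference. Finke & Thiery (2019) showed that differentiating the logarithm of an average of frozen density ratios gives a self-normalized estimate of the forward KL gradient. That objective corresponds to the degenerate limit of our setting in which $p$ is deterministic and tends to zero at fixed $B$. Here the mixing law is fixed, and a typical batch contains a constant fraction of real samples.

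Our proofs study the posterior of the weight in a two-component mixture. We use the classical Hellinger method for posterior tails and local asymptotic normality (Ibragimov & Has'minskii, 1981). The difficulty is uniformity near weight zero, where the Fisher information can be infinite. Battey et al. (2024) analyze the maximum likelihood estimator at that boundary under regular variation assumptions. We need posterior bounds at all distances from the boundary, and prove them without tail assumptions.

## 3. Generator updates with mixed batches

Let $P$ and $Q$ have densities $p_1$ and $p_2$ with respect to a common measure. Write
$$r=p_1/p_2\in[0,\infty],\qquad \mu_t=tp_1+(1-t)p_2 .$$
The ratio $p$ is drawn from a *mixing law* $\pi$ on $[0,1]$. Given $p$, the $B$ samples are independent with density $\mu_p$. Batch smoothing-$\gamma$, for $0<\gamma\le\frac12$, takes $\pi$ uniform on $[0,\gamma]\cup[1-\gamma,1]$. Pure batches correspond to $\pi=\frac12(\delta_0+\delta_1)$.

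The discriminator minimizes a cross-entropy, so its optimum $D^*$ is the posterior mean of the real fraction (Lucas et al., 2018, Eq. 45). In their M-BGAN variant every output sees the whole batch and has this same optimum. Our results therefore apply to both variants.

### 3.1. The reward of a generated sample

Put $n=B-1$ and let $Y=(y_1,\dots,y_n)$ be all the samples but one. The optimal discriminator depends on the remaining sample only through its density ratio, so we write $D^*(r,Y)$.

Let $p_2=q_\theta$. Differentiating $\mathbb E\log D^*$ under the integral sign with $D^*$ frozen, and using symmetry in the samples, gives the expected update
$$U_B(\theta)=\int H_B(r(x))\,\nabla_\theta q_\theta(x)\,dx,\qquad H_B(r)=B\,\mathbb E\Big[(1-p)\log\frac{D^*(r,Y)}{D^*(1,Y)}\Big].\tag{1}$$
The denominator only subtracts a constant, which has no effect since $\int\nabla q_\theta=0$. We take (1) as the definition of the update and call $H_B$ the *reward*.

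The reward $r-1$ would give the log-likelihood gradient $-\nabla\mathrm{KL}(P\|Q_\theta)$. The reward $\log r$ would give $-\nabla \mathrm{KL}(Q_\theta\|P)$. Both can be expressed through
$$s_t(r)=\frac{r-1}{1-t+tr},\qquad s_t(\infty)=\frac1t,$$
since $s_0(r)=r-1$ and $\int_0^1s_t(r)\,dt=\log r$. For $t<1$, the reward $s_t$ gives
$$-\nabla\,\frac{\mathrm{KL}(P\,\|\,tP+(1-t)Q_\theta)}{(1-t)^2},$$
the descent direction of a skew divergence in the sense of Lee (1999).

### 3.2. The reward for the optimal discriminator

Let $K$ be the number of real samples in $Y$, and define
$$m=\mathbb E[p\mid Y],\qquad k=\mathbb E[K\mid Y],\qquad v=\mathrm{Cov}(p,K\mid Y),$$
$$\Delta=\frac{v+m(1-m)}{k+m},\qquad m'=m+\Delta.\tag{2}$$

**Proposition 1.** *Suppose that $\pi((0,1))>0$, or that batches are pure and $P,Q$ are equivalent. Then $0<m<m'\le1$ almost surely, and for $r\in(0,\infty]$,*
$$H_B(r)=\int_0^1s_t(r)\,\nu_B(dt),\qquad \nu_B(dt)=B\,\mathbb E\big[(1-p)\mathbf 1_{m<t<m'}\big]\,dt.\tag{3}$$

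All proofs are in Sections 7 and 8. The weights $\nu_B$ depend on the current pair $(P,Q)$, so we do not claim that $U_B$ is the gradient of a single function.

Two cases are immediate. For $B=1$ and symmetric $\pi$, we have $m=\frac12$ and $m'=1$. This gives the standard reward $\frac12\log\frac{2r}{1+r}$, which stays bounded however badly a mode is missed.

For pure batches, $m'=1$ and $\nu_B$ has density $\frac B2\mathbb P(m<t\mid p=0)$. If $P\neq Q$, then $m\to0$ in probability on fake batches. Hence
$$\tfrac2BH_B(r)\to\log r,\qquad \big|\tfrac2BH_B(r)\big|\le|\log r|.\tag{4}$$
Large pure batches thus descend the reverse KL divergence.

In general, write $|\nu_B|$ for the total mass and define the *bias*
$$e_B=\frac1{|\nu_B|}\int t\,\nu_B(dt).$$
Since $r-1-s_t(r)=t(r-1)^2/(1-t+tr)$, for $0<r<\infty$ we have
$$e_B\,\frac{(r-1)^2}{\max(1,r)}\ \le\ r-1-\frac{H_B(r)}{|\nu_B|}\ \le\ e_B\,\frac{(r-1)^2}{\min(1,r)}.\tag{5}$$
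So the normalized reward converges to the maximum likelihood reward exactly when $e_B\to0$, and $e_B$ is the rate. This rate obeys a universal limit.

**Proposition 2.** *In the setting of Proposition 1, $e_B\ge \mathbb E[p(1-p)]/\sqrt{2B}$ for every $B$.*

## 4. Large batches

### 4.1. Mixing laws and Fisher information

We call $\pi$ *admissible* if
$$\pi=\pi_0\delta_0+\pi_1\delta_1+w(t)\,dt,$$
where $w$ is continuous almost everywhere and $w(t)\sim w_0t^{a-1}$ as $t\to0$, for some $w_0,a>0$. All beta laws are admissible. So is batch smoothing-$\gamma$, with $\pi_0=0$, $a=1$ and $w_0=1/(2\gamma)$.

From now on, $P$ and $Q$ are neither equal nor mutually singular. Limits are taken as $B\to\infty$ with $\pi$ fixed, and $\asymp$ denotes equality up to constant factors. *Uniformly* means uniformly over all pairs, on any sample space, with $\eta\le\mathrm{TV}(P,Q)\le1-\eta$, for any fixed $\eta>0$.

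The Fisher information of the mixing ratio is
$$I(t)=\int\frac{(p_1-p_2)^2}{\mu_t}.$$
Its limit at zero is $\chi^2=\chi^2(P\|Q)\in(0,\infty]$. Define a scale $\tau$ and a measure $\nu$ by
$$n\tau^2I(\tau)=1,\qquad \nu(dt)=\frac{(1-t)\,w(t)}{t\,I(t)}\,dt.\tag{6}$$
Informally, $\tau$ is the smallest ratio that the discriminator can tell apart from zero.

### 4.2. Batch smoothing provides maximum likelihood gradients

**Theorem 1.** *Let $\pi$ be admissible with $\pi_0=0$. Then, uniformly,*
$$|\nu_B|\asymp\nu([\tau,1]),\qquad e_B\asymp\frac1{\nu([\tau,1])}.$$
*In particular, for a fixed pair, $e_B\to0$ if and only if $\int_0^{1/2}t^{a-2}\,dt/I(t)=\infty$. If $a\ge1$, then for each $r\in(0,\infty)$, uniformly,*
$$H_B(r)=(1+o(1))\int_\tau^1s_t(r)\,\nu(dt).$$

For the laws used by Lucas et al., this gives the following description.

**Corollary 1.** *Let $\pi$ be admissible with $\pi_0=0$ and $a=1$. Fix $P$ and $Q$.*

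1. *If $\chi^2<\infty$, then $e_B\asymp1/\log B$, and for $0<r<\infty$,*
$$\frac{H_B(r)}{\log B}\longrightarrow\frac{w_0}{2\chi^2}\,(r-1).$$
2. *If $P\ll Q$ and $Q(r>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $1<\alpha<2$, then $H_B$ converges on $(0,\infty)$ to a function $H_\infty$. It satisfies $H_\infty(r)\asymp r^{\alpha-1}$ as $r\to\infty$.*
3. *If the generator misses a mass $\kappa=P(p_2=0)>0$, then $H_B(r)$ has a finite limit for $0<r<\infty$, whereas $H_B(\infty)\sim(w_0/\kappa)\log B$.*

In the first two cases, the limiting reward is unbounded on under-represented regions, unlike the standard GAN reward. In the third, the integral of the reward against $P$ over the missing region is asymptotic to $w_0\log B$, however small that region is.

Here is the idea behind the theorem. For $p\gg\tau$, the discriminator behaves like an efficient estimator of $p$. One sample with density ratio $r$ moves its output by about $s_p(r)/(BI(p))$. Taking the logarithm divides this by $p$, which produces the measure $\nu$.

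For uniform mixing and finite $\chi^2$, the density of $\nu$ is about $1/(\chi^2t)$ near zero. Each dyadic range of ratios between $B^{-1/2}$ and $1$ therefore contributes comparably. Nearly all these ranges are close to zero, where $s_t(r)$ is close to $r-1$. The update is dominated by the rare batches that are almost entirely fake.

### 4.3. Adding pure batches gives the optimal rate

This explanation suggests giving fake batches positive probability.

**Theorem 2.** *Let $\pi$ be admissible with $\pi_0>0$. Then, uniformly,*
$$|\nu_B|\asymp B\tau,\qquad e_B\asymp\tau I(\tau).$$
*For a fixed pair, $e_B\to0$ if and only if $P\ll Q$. If $\chi^2<\infty$, then $e_B\asymp B^{-1/2}$.*

For example, one can toss a coin between a pure batch and a uniformly mixed batch, leaving the losses and networks unchanged. By Proposition 2, no fixed law that mixes batches has a better rate than $B^{-1/2}$.

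The atom is also needed for convergence on all pairs $P\ll Q$. For the pairs in Corollary 1(2), we show below that $I(t)\asymp t^{\alpha-2}$. An admissible law with $\pi_0=0$ therefore fails the criterion of Theorem 1 whenever $\alpha<1+a$.

*Table 1. Large-batch behavior for equivalent $P\ne Q$ with $\chi^2<\infty$.*

| Mixing law | Limiting normalized reward | Order of $e_B$ |
|---|---|---|
| Pure batches | $\log r$ (reverse KL) | $1$ |
| $\pi_0=0$, $a>1$ | a mixture of the $s_t$ | $1$ |
| $\pi_0=0$, $a=1$ (batch smoothing) | $r-1$ (maximum likelihood) | $1/\log B$ |
| $\pi_0=0$, $a<1$ | $r-1$ | $B^{-(1-a)/2}$ |
| Admissible, $\pi_0>0$ | $r-1$ | $B^{-1/2}$ |

## 5. Consequences for training

### 5.1. Parametric generators

Convergence of rewards carries over to updates and their stationary points. The model need not contain $P$.

**Theorem 3.** *Let $\theta$ range over an open subset of $\mathbb R^d$. Assume that $p_1$ and $q_\theta$ are positive, that $q_\theta(x)$ is $C^1$ in $\theta$, and that for every compact $\Theta$, with $r_\theta=p_1/q_\theta$,*
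$$\int\sup_{\theta\in\Theta}\,(1+r_\theta+|\log r_\theta|)\,\|\nabla q_\theta\|<\infty .$$
*Let $\pi$ be admissible. Suppose either that $\pi_0>0$, or that $a\le1$ and $\chi^2(P\|Q_\theta)<\infty$ for all $\theta$. Then*
$$U_B(\theta)/|\nu_B|\longrightarrow\mathbb E_P\nabla\log q_\theta$$
*uniformly on compact subsets of $\{\theta:Q_\theta\ne P\}$. If $U_B(\theta_B)=0$ and $\theta_B\to\theta$ in the parameter set, then $\theta$ solves the likelihood equation $\mathbb E_P\nabla\log q_\theta=0$.*

### 5.2. A two-mode example

Take $P=\frac12\mathcal N(-\rho,1)+\frac12\mathcal N(\rho,1)$ with $\rho\ge3$, and $Q_\theta=\mathcal N(\theta,1)$. With pure batches, (4) gives
$$\tfrac2BU_B(\theta)\to-\theta+\rho\,\mathbb E\tanh(\rho(\theta+Z)),\qquad Z\sim\mathcal N(0,1).$$
The limit is negative at $\theta=\rho$. It is positive at $\theta=\rho/2$, where the expectation is at least $\mathbb P(Z>-1)\tanh(3/2)-\mathbb P(Z\le-1)>\frac12$. For large $B$, the flow $\dot\theta=U_B(\theta)$ therefore cannot leave $[\rho/2,\rho]$, and the generator stays with one mode.

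With batch smoothing, Theorem 3 gives $U_B(\theta)/|\nu_B|\to-\theta$ uniformly on compact sets. For large $B$ the trap disappears, and the flow moves to a neighborhood of the maximum likelihood solution $\theta=0$.

## 6. Conclusion

Mixing real and generated samples changes the target of large-batch GAN training from the reverse KL divergence to maximum likelihood. This gives batch smoothing a mode-covering mechanism. Under uniform mixing the convergence is only logarithmic, so the limit should not be expected to be accurate at ordinary batch sizes. Adding fake batches gives the optimal rate. These results concern expected updates against an optimal discriminator. We have not studied gradient variance or learned discriminators.

## 7. Supplementary material

We first prove the exact formulas. We then estimate the posterior of the mixing ratio, and finally integrate these estimates over $\pi$.

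Write $\mathbb E$ for expectation under the joint law and $\mathbb E_p$ for expectation given $p$. Let $L(t)=\prod_{i\le n}\mu_t(y_i)$ and $\ell=\log L$, a concave function. Brackets $\langle\cdot\rangle$ denote averages over $t$ under the posterior, which is proportional to $L(t)\pi(dt)$. Set
$$g(t)=\mathbb E[K\mid p=t,Y]=\sum_{i\le n}\frac{tp_1(y_i)}{\mu_t(y_i)},$$
with $g(0)=0$ and $g(1)=n$. Then $m=\langle t\rangle$, $k=\langle g\rangle$ and $v=\langle tg\rangle-mk$. Since $g$ is nondecreasing, $v\ge0$.

### 7.1. Exact formulas

*Proof of Proposition 1.* The assumptions give $0<m<1$. Observing the last sample multiplies the posterior weight by $r$ if it is real and by $1$ if it is fake. Hence
$$BD^*(r,Y)=\frac{\langle tr(g+1)+(1-t)g\rangle}{\langle tr+1-t\rangle}=(k+m)\,\frac{1+(r-1)m'}{1+(r-1)m},$$
where we used the following form of (2):
$$m'=\frac{\langle t(g+1)\rangle}{\langle g+t\rangle},\qquad 1-m'=\frac{\langle(1-t)g\rangle}{k+m}\ge0.\tag{7}$$
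Also $\Delta>0$, since $v\ge0$. As $s_t(r)=\partial_t\log(1+(r-1)t)$, we obtain
$$\log\frac{D^*(r,Y)}{D^*(1,Y)}=\int_m^{m'}s_t(r)\,dt .$$
The integrand has constant sign, so Tonelli's theorem gives (3). The case $r=\infty$ follows by monotone convergence. □

For $\phi\ge0$ we abbreviate
$$\nu_B(\phi)=\int\phi\,d\nu_B=B\,\mathbb E\Big[(1-p)\int_m^{m'}\phi\Big].$$
Conditioning on $Y$ allows us to replace $1-p$ by $1-m$ here.

*Proof of Proposition 2.* By Cauchy–Schwarz,
$$\nu_B(t)\ge\tfrac B2\,\mathbb E[(1-p)\Delta^2]\ge|\nu_B|^2/(2B),$$
so $e_B^2\ge\nu_B(t)/(2B)$. Since $k+m\le B$, we have $B\Delta\ge m(1-m)$. Applying Jensen's inequality twice,
$$\nu_B(t)\ge B\,\mathbb E[(1-m)m\Delta]\ge\mathbb E[m^2(1-m)^2]\ge(\mathbb E[p(1-p)])^2.\qquad\square$$

### 7.2. Posterior estimates

Throughout, $\eta\le\mathrm{TV}(P,Q)\le1-\eta$ and $n$ is large. The constants $c,C>0$ and the threshold on $n$ may depend on $\pi$ and $\eta$, but not otherwise on $(P,Q)$.

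**Lemma 1.** *On $(0,1)$, $tI(t)$ is nondecreasing, $(1-t)I(t)$ is nonincreasing, and*
$$\int\frac{p_1p_2}{\mu_t}=1-t(1-t)I(t),\qquad 4\eta^2\le I(t)\le\frac1{t(1-t)}.\tag{8}$$
*As $t\to0$, $I(t)\to\chi^2$ and $tI(t)\to P(p_2=0)$. The scale $\tau$ is well defined, and $1/(2n)\le\tau\le C/\sqrt n$.*

*Proof.* The function $\mu_t/t$ is nonincreasing in $t$, and $\mu_t/(1-t)$ is nondecreasing. This gives the monotonicity claims, and the limits follow by monotone and dominated convergence. For the identity, substitute $p_1=\mu_t+(1-t)(p_1-p_2)$ and $p_2=\mu_t-t(p_1-p_2)$. The upper bound on $I$ follows from it, and the lower bound is Cauchy–Schwarz. Finally, $t^2I(t)$ is continuous, strictly increasing, and lies between $4\eta^2t^2$ and $t/(1-t)$. □

We will also use the identity
$$g(t)-g(s)=(t-s)\sum_{i\le n}\frac{p_1p_2}{\mu_t\mu_s}(y_i),\qquad s,t\in(0,1).\tag{9}$$
With $G_s=g(s)/(ns)$, it implies that for all $t\in(0,1]$,
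$$|g(t)-g(s)|\le\frac{2n}{1-s}(1+G_s)\,|t-s|.\tag{10}$$
Indeed, if $1-t\ge(1-s)/2$, use $p_2/\mu_t\le1/(1-t)$ in (9). Otherwise $|t-s|\ge(1-s)/2$, and it suffices to use $0\le g\le n$.

**Lemma 2.** *For any mixing law,*
$$\mathbb E\big[\langle(t-p)^4\rangle+(m-p)^4+(k/n-p)^4\big]\le Cn^{-2},\qquad \mathbb Ev^2\le C.$$

*Proof.* Let $E=\{p_1>p_2\}$ and
$$\hat p=\frac{n^{-1}\sum_i\mathbf 1_E(y_i)-Q(E)}{P(E)-Q(E)}.$$
Given $p$, both $\hat p$ and $K/n$ are averages of bounded independent variables with mean $p$. So $p-\hat p$ and $K/n-\hat p$ have $L^4$ norms at most $Cn^{-1/2}$. Since $\hat p$ is a function of $Y$, we have $\mathbb E\langle(t-\hat p)^4\rangle=\mathbb E(p-\hat p)^4$. Conditional Jensen and the triangle inequality give the first claim. The second follows from
$$0\le v\le\tfrac n2\,\mathbb E\big[(p-\hat p)^2+(K/n-\hat p)^2\mid Y\big].\qquad\square$$

In Lemmas 3–5, $\pi$ is admissible with $\pi_0=0$. Fix $\varepsilon\le\frac14$ such that $w(t)/(w_0t^{a-1})\in[\frac12,2]$ on $(0,2\varepsilon]$. Then $\pi([0,x])\le Cx^a$ for all $x>0$. Given the true ratio $p$, put
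$$\bar p=\max(p,\tau),\qquad \sigma=(nI(\bar p))^{-1/2},\qquad u=(t-p)/\sigma,\qquad \Lambda(t)=L(t)/L(p).$$
By (6) and Lemma 1, $\sigma\le\bar p$, $\ \bar p-p\le\sigma$, and $\sigma\le Cn^{-1/2}$.

**Lemma 3.** *For every $j\ge1$, the variables*
$$\langle u^4\rangle,\qquad \bar p/m,\qquad n\bar pI(\bar p)\Delta,\qquad (m'-p)/\sigma,\qquad m'/\bar p$$
*are bounded in $L^j(\mathbb P_p)$, uniformly over $p\in[0,\varepsilon]$, large $n$, and $(P,Q)$.*

*Proof.* Take $n$ large enough that $\tau\le\varepsilon$.

*Step 1: likelihood ratios.* Let $s=(p+t)/2$. Since $(\sqrt{\mu_p}+\sqrt{\mu_t})^2\le4\mu_s$,
$$1-\int\sqrt{\mu_p\mu_t}\ge(t-p)^2I(s)/8 .$$
By Lemma 1, $I(s)\ge I(\bar p)/2$ if $s\le\bar p$. If $s>\bar p$, then $I(s)\ge\bar pI(\bar p)/s\ge I(\bar p)/(1+|u|)$. Therefore
$$\mathbb E_p\sqrt{\Lambda(t)}\le e^{-|u|/32}\qquad\text{for }|u|\ge1.\tag{11}$$

Let $J=[\bar p,\bar p+\sigma]$. For $t\in J$ we have $|t-p|\le2\sigma$ and $I(t)\le2I(\bar p)$, so
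$$\mathbb E_p\Lambda(t)^{-1}=(1+(t-p)^2I(t))^n\le e^8.\tag{12}$$
By Jensen's inequality, $W=\pi(J)^{-1}\int_J\Lambda\,d\pi$ satisfies $\mathbb E_pW^{-1}\le e^8$.

*Step 2: posterior tails.* We claim that for $R\ge1$,
$$\pi(|u|\le R)\le CR^{a+1}\pi(J).\tag{13}$$
Note that $\pi(J)\ge c\sigma\bar p^{a-1}$. If $R\sigma\le\bar p/2$, then $\bar p=p$, and the left side is at most $CR\sigma\bar p^{a-1}$. Otherwise it is at most $\pi([0,3R\sigma])\le C(R\sigma)^a$, and $1/(2R)<\sigma/\bar p\le1$. Both cases give (13).

For an integer $i\ge1$, let $V_i=\{t\in[0,1]:i\le u<i+1\}$. Suppose it is nonempty, and put $t_i=p+i\sigma$. If $\Lambda(t_i)\le1=\Lambda(p)$, concavity of $\ell$ gives $\Lambda\le\Lambda(t_i)$ on $V_i$. Using $\min(1,x)\le x^{1/4}$, we obtain
$$\langle\mathbf 1_{V_i}\rangle\le\mathbf 1_{\Lambda(t_i)>1}+\big(Ci^{a+1}\Lambda(t_i)/W\big)^{1/4}.$$
By (11), Markov's inequality and Cauchy–Schwarz, the expectation is at most $Ci^{(a+1)/4}e^{-i/64}$. The same argument applies to negative $u$. Hence $\mathbb E_p\langle|u|^j\rangle\le C_j$ for every $j$. By Jensen's inequality, $\langle u^4\rangle$ and $(m-p)/\sigma$ have bounded moments of all orders.

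*Step 3: a lower bound on $m$.* Suppose $0<x\le\varepsilon$ and $\ell'\ge-1/x$ on $(0,x]$. Then $L(s)\le eL(t)$ for $s\le x/2\le t\le x$. Also $\pi([0,x/2])\le C\pi([x/2,x])$. So the posterior mass of $[x/2,1]$ is at least $c$, and $m\ge cx$.

Apply this with $\xi=\max\big(0,\ell(\bar p/2)-\ell(\bar p)\big)$ and $x=\bar p/(2+2\xi)$. The hypothesis holds because concavity gives $\ell'\ge-2\xi/\bar p$ on $(0,\bar p/2]$. Thus $\bar p/m\le C(1+\xi)$. Since $\mathbb E_p\Lambda(\bar p/2)\le1$, Cauchy–Schwarz and (12) give $\mathbb E_pe^{\xi/2}\le1+e^4$. This bounds all moments of $\bar p/m$.

We always have $\ell'\ge-2n$ on $(0,\frac12]$. The choice $x=1/(2n)$ therefore gives, for every batch,
$$m\ge c/n.\tag{14}$$

*Step 4: an upper bound on $\Delta$.* Let $N=\sum_i\min(1,r(y_i))$. Since $p_1/\mu_t\ge\min(1,r)$, we have $k\ge mN$. Each summand of $N$ has mean at least $(1-p)(1-\mathrm{TV}(P,Q))\ge3\eta/4$. By Hoeffding's inequality, $N\ge\eta n/2$ outside an event of probability $e^{-cn}$.

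Next, $g(\bar p)$ is a sum of independent $[0,1]$-valued variables. Each has mean at most $2\bar p$, because $\mu_p\le2\mu_{\bar p}$. As $n\bar p\ge\frac12$,
$$\mathbb E_pe^{G_{\bar p}}\le\exp\big(2n\bar p\,(e^{1/(n\bar p)}-1)\big)\le C.$$
By Cauchy–Schwarz and (10),
$$v\le Cn(1+G_{\bar p})\langle(t-\bar p)^2\rangle\le C(1+G_{\bar p})(1+\langle u^2\rangle)/I(\bar p).$$

On $\{N\ge\eta n/2\}$ we have $n\Delta\le C(v/m+1)$. Since $\bar pI(\bar p)\le2$, this gives
$$n\bar pI(\bar p)\Delta\le C\Big(1+\frac{\bar p}{m}(1+G_{\bar p})(1+\langle u^2\rangle)\Big),$$
and Hölder's inequality bounds all moments of the right side. On the exponentially unlikely complement, the left side is at most $2n$.

Finally, $1/(n\bar pI(\bar p))=\sigma^2/\bar p\le\sigma$. So $\Delta/\sigma$ has bounded moments, and the two claims about $m'=m+\Delta$ follow. □

**Lemma 4.** *Let $n\to\infty$, with $(P,Q)$ allowed to vary. Suppose that either*

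- *$p\in(0,1)$ is a fixed continuity point of $w$ with $w(p)>0$, or*
- *$p\to0$ and $p/\tau\to\infty$.*

*Then $m/p$, $m'/p$ and $npI(p)\Delta$ tend to $1$ in the following sense. For all $M,\zeta>0$, the $\mathbb P_p$-probability that $\langle u^4\rangle\le M$ and one of them differs from $1$ by more than $\zeta$ tends to zero.*

*Proof.* Eventually $\bar p=p$, and Lemma 1 gives $np^2I(p)\ge p/\tau\to\infty$. Thus $\epsilon_n=\sigma/\min(p,1-p)\to0$ and $np\to\infty$. Also $w(p+\sigma u)/w(p)\to1$, locally uniformly in $u$.

The variables $\xi_i=\sigma s_p(r(y_i))$ are independent, centered and bounded by $\epsilon_n$, with $\sum\mathbb E_p\xi_i^2=1$. So $Z=\sum\xi_i$ is tight. Moreover $\sum\xi_i^2\to1$ in probability, as its variance is at most $\epsilon_n^2$. Locally uniformly in $u$,
$$\log\Lambda(p+\sigma u)=\sum_i\log(1+u\xi_i)=uZ-u^2/2+o_{\mathbb P}(1).$$
For each $R$, the posterior of $u$ conditioned on $[-R,R]$ is therefore within $o_{\mathbb P}(1)$, in total variation, of $\mathcal N(Z,1)$ conditioned on $[-R,R]$.

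Put $h(u)=(g(p+\sigma u)-g(p))/(n\sigma)$ and $\lambda=1-p(1-p)I(p)\in[0,1]$. By (9),
$$h(u)=\frac un\sum_i\frac{p_1p_2}{\mu_p^2}(y_i)\,\frac1{1+u\xi_i}.$$
The variable $p_1p_2/\mu_p^2$ has mean $\lambda$ by (8), and lies in $[0,1/(4p(1-p))]$. Its sample mean has variance $O(1/(np))$. Hence $h(u)=\lambda u+o_{\mathbb P}(1)$, locally uniformly. Globally, $|h(u)|\le C(1+G_p)|u|$ by (10). Here $G_p\to1$ in probability, since it has mean $1$ and variance at most $1/(np)$.

On $\{\langle u^4\rangle\le M\}$ we have $\langle u^2\mathbf 1_{|u|>R}\rangle\le M/R^2$. Letting $n\to\infty$ and then $R\to\infty$, we obtain on this event
$$vI(p)=\langle uh\rangle-\langle u\rangle\langle h\rangle=\lambda+o_{\mathbb P}(1).$$
Furthermore $m=p+O(\sigma)$, so $m/p\to1$ and $m(1-m)I(p)=1-\lambda+o(1)$. Also
$$k+m=g(p)+n\sigma\langle h\rangle+m=np\,(1+o_{\mathbb P}(1)).$$
Substituting in (2) gives $npI(p)\Delta\to1$. Then $\Delta/p=O_{\mathbb P}(\sigma^2/p^2)\to0$, so $m'/p\to1$. □

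### 7.3. Integrating over the mixing law

**Lemma 5.** *Fix $\phi(t)=t^b\psi(t)$, where $b\in\{-1,0,1\}$ and $\psi$ is positive and continuous on $[0,1]$. Put*
$$S=\int_\tau^1\phi\,d\nu,\qquad T=\tau^{a+b-1}/I(\tau).$$
*Then $\nu_B(\phi)\asymp S\ge c$ uniformly. Along any sequence of pairs with $T/S\to0$, we have $\nu_B(\phi)/S\to1$.*

*Proof.* Constants may now depend on $\phi$. Write $\nu_B(\phi)=\mathbb EX$ and $S=\int_\tau^1f(p)w(p)\,dp$, where
$$X=B(1-p)\int_m^{m'}\phi,\qquad f(p)=\frac{(1-p)\phi(p)}{pI(p)}.$$
We have $X\le Cn\Delta\,(m^b+m'^b)$. By Lemma 3, $X/f(\bar p)$ is uniformly bounded in $L^2(\mathbb P_p)$ for $p\le\varepsilon$. Fix $\zeta\in(0,1)$. We split the range of $p$ into three parts.

*Intermediate ratios.* Along any sequence with $p\to0$ and $p/\tau\to\infty$, Lemmas 3 and 4 give $X/f(p)\to1$ in probability, and hence in $L^1$. Consequently there exist $A\ge1$ and $\varepsilon'\in(0,\varepsilon]$ such that, for all large $n$ and all pairs,
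$$|\mathbb E_pX-f(p)|\le\zeta f(p)\qquad\text{for }A\tau\le p\le\varepsilon'.$$
Otherwise, counterexamples with $A\to\infty$, $\varepsilon'\to0$ and $n\to\infty$ would form such a sequence.

*Small ratios.* By Lemma 1, $I(t)\asymp I(\tau)$ on $[\tau,2A\tau]$, with constants depending on $A$. Put $S_A=\int_{A\tau}^1\phi\,d\nu$. The $L^2$ bound above and $w(t)\asymp t^{a-1}$ give
$$\mathbb E[X;\,p\le A\tau]\le C_AT,\qquad S-S_A\le C_AT,\qquad T\le C_A\int_{A\tau}^{2A\tau}\phi\,d\nu\le C_AS_A.$$

*Large ratios.* At $p=1$ we have $X=0$. On $(\varepsilon',1)$, $f$ is uniformly bounded. On the event $\{\varepsilon'<p<1\}$, the variable $\langle u^4\rangle=n^2I(p)^2\langle(t-p)^4\rangle$ is tight under the joint law, by Lemma 2 and (8). Apply Lemma 4 for $\pi$-almost every such $p$ and integrate. This shows that $X-f(p)\to0$ in probability on this event, along any sequence of pairs.

If $m$ and $k/n$ both exceed $\varepsilon'/2$, then $X\le C(v+1)$, which is bounded in $L^2$. The rest of the event has probability $O(n^{-2})$ by Lemma 2, and there $X\le Cn\log n$ by (14). Hence, uniformly,
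$$\mathbb E[X;\,p>\varepsilon']=\int_{\varepsilon'}^1\phi\,d\nu+o(1).$$

Combining the three parts,
$$(1-\zeta)S_A-o(1)\le\nu_B(\phi)\le(1+\zeta)S_A+C_AT+o(1).$$
By (8), $\nu(dt)\ge(1-t)^2w(t)\,dt$, so $S_A\ge c$. Taking $\zeta=\frac12$ proves the first claim. If $T/S\to0$, let $n\to\infty$ and then $\zeta\to0$ to obtain the second. □

*Proof of Theorem 1.* Lemma 5 with $\phi=1$ gives the estimate of $|\nu_B|$. With $\phi=t$ it gives
$$\nu_B(t)\asymp\int_\tau^1\frac{(1-t)w(t)}{I(t)}\,dt\asymp1,\tag{15}$$
and the estimate of $e_B$ follows. Since $\tau\to0$, we have $e_B\to0$ exactly when $\nu$ has infinite mass. This is the stated integral condition.

For the last claim, take $\phi=1/(1-t+tr)$, so that $b=0$ and $H_B(r)=(r-1)\nu_B(\phi)$. If $a>1$, then $T\to0$. If $a=1$, then $T=1/I(\tau)$, and the bound $I(t)\le2I(\tau)$ on $[\tau,\varepsilon]$ gives $S\ge cT\log(\varepsilon/\tau)$. In both cases $T/S\to0$ uniformly. □

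*Proof of Corollary 1.* (1) Here $\tau\sim(B\chi^2)^{-1/2}$. As $t\to0$, the density of $\nu$ is asymptotic to $w_0/(\chi^2t)$, and $s_t(r)\to r-1$. Apply Theorem 1.

(2) For $r\ge2$ we have $s_t(r)\asymp\min(r,1/t)$. For small $t$, the set $\{r<2\}$ contributes $O(1)$ to $I(t)=\mathbb E_Q[(r-1)s_t(r)]$. Moreover,
$$\mathbb E_Q\min(r^2,r/t)=\int_0^{1/t}2x\,Q(r>x)\,dx+\frac1t\int_{1/t}^\infty Q(r>x)\,dx\asymp t^{\alpha-2}.$$
So $I(t)\asymp t^{\alpha-2}$, and $\nu$ is finite, with density of order $t^{1-\alpha}$ near zero. By Theorem 1, $H_B\to H_\infty=\int s_t\,d\nu$. As $r\to\infty$,
$$H_\infty(r)\asymp1+\int_0^\varepsilon\min(r,1/t)\,t^{1-\alpha}\,dt\asymp r^{\alpha-1}.$$

(3) Now $tI(t)\downarrow\kappa$ as $t\downarrow0$. So $\nu$ is finite and $\tau\sim1/(\kappa B)$. Theorem 1 gives the finite limits. For $r=\infty$, apply Lemma 5 with $\phi=1/t$. Then $T\to1/\kappa$ and $S\sim(w_0/\kappa)\log B$. □

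*Proof of Theorem 2.* Let $\pi^+$ be $\pi$ conditioned on $(0,1]$, and mark the associated quantities with $+$. The numerator and denominator of $m'$ in (7) receive no contribution from $t=0$. So $m'$ is the same for $\pi$ and $\pi^+$. On the other hand, $m=(1-\omega)m^+$, where $\omega=\mathbb P(p=0\mid Y)$. Splitting $[m,m']$ at $m^+$ gives
$$\nu_B(\phi)=(1-\pi_0)\,\nu_B^+(\phi)+\pi_0B\,\mathbb E_0\!\int_{m^+}^{m'}\!\phi+B\,\mathbb E\Big[(1-m)\!\int_m^{m^+}\!\phi\Big].\tag{16}$$

For any nonnegative function $F$ of $Y$, we have $\mathbb E[\omega F]=\pi_0\mathbb E_0F$. Taking $\phi=1$ therefore yields
$$|\nu_B|=(1-\pi_0)|\nu_B^+|+\pi_0B\,\mathbb E_0[m'-mm^+].$$
Lemma 3 for $\pi^+$ at $p=0$ gives $\mathbb E_0m'\asymp\tau$ and $\mathbb E_0m'^2\le C\tau^2$. Since $mm^+\le m'^2$, the second term is of order $B\tau$. By Theorem 1 and the monotonicity of $tI(t)$, the first is at most $C/(\tau I(\tau))=Cn\tau$. Thus $|\nu_B|\asymp B\tau$.

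For $\phi=t$, the first term of (16) is of order $1$ by (15). The other two are nonnegative, and each is at most
$$B\,\mathbb E_0m'^2\le CB\tau^2\le C.$$
Hence $e_B\asymp1/(n\tau)=\tau I(\tau)$. By Lemma 1, this last quantity tends to $P(p_2=0)$, and it is of order $B^{-1/2}$ when $\chi^2<\infty$. □

## 8. From rewards to parameter updates

To pass to the limit in (1), we need a bound on the reward for small $r$.

**Lemma 6.** *For admissible $\pi$ and large $B$, uniformly, and for all $r\in(0,\infty)$,*
$$|H_B(r)|\le C\,|\nu_B|\,(1+r+|\log r|).$$

*Proof.* For $r\ge1$, use $0\le s_t(r)\le r-1$. Now let $r<1$, so that $|s_t(r)|\le1/(1-t)$. Take $\varepsilon$ as in Section 7.2 for $\pi^+$, and define the event
$$E=\{1-m>(4/\varepsilon)(1-m')\}.$$

We claim that $\mathbb E[(1-p)\mathbf 1_E]\le Cn^{-2}$. For $p\le\varepsilon$, the event forces $m'-p>\frac14$, and Lemma 3 for $\pi^+$ gives the bound. For $p>\varepsilon$, let $\tilde k=\langle(1-t)g\rangle/(1-m)$. This is the posterior mean of $K$ for the mixing law proportional to $(1-t)\pi(dt)$. By (7),
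$$\frac{1-m'}{1-m}=\frac{\tilde k}{k+m}\ge\frac{\tilde k}B,$$
so $E$ forces $\tilde k/n<\varepsilon/2$. Lemma 2 for that mixing law proves the claim.

On $E$, we use $\int_m^{m'}|s_t(r)|\,dt\le|\log r|$. Off $E$, this integral is at most $(4/\varepsilon)\Delta/(1-m)$. Therefore
$$|H_B(r)|\le C|\log r|+CB\,\mathbb E\Delta.$$
Now $B\,\mathbb E[\Delta;\,p\le\frac12]\le2|\nu_B|$. Also $B\,\mathbb E[\Delta;\,p>\frac12]\le C$ by Lemma 2, because $B\Delta\le8(v+1)$ when $k\ge n/4$, and $\Delta\le1$ always. Finally, $|\nu_B|\ge c$ by Lemma 5 and (16). □

*Proof of Theorem 3.* Let $\theta_B\to\theta$ with $Q_\theta\ne P$. By Scheffé's lemma, $\mathrm{TV}(P,Q_{\theta_B})$ converges to a point of $(0,1)$, so the uniform estimates apply. By (8) and dominated convergence, $I_{\theta_B}(t)\to I_\theta(t)$ for each $t\in(0,1)$.

We first show that $e_B\to0$. If $\pi_0=0$, Fatou's lemma gives $\nu_{\theta_B}([\tau,1])\to\infty$, since $\nu_\theta$ has infinite mass. Theorem 1 then applies. If $\pi_0>0$, then $\limsup\tau I_{\theta_B}(\tau)\le tI_\theta(t)$ for every $t\in(0,1)$. The right side tends to $0$ with $t$, and Theorem 2 applies.

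By (5), $H_B(r_{\theta_B}(x))/|\nu_B|\to r_\theta(x)-1$ for every $x$. Lemma 6 and the integrability assumption allow dominated convergence in (1). Since $\int\nabla q_\theta=0$,
$$\frac{U_B(\theta_B)}{|\nu_B|}\to\int(r_\theta-1)\nabla q_\theta=\mathbb E_P\nabla\log q_\theta .$$
The limit is continuous in $\theta$ and the sequence was arbitrary, so the convergence is uniform on compact sets. The claim about stationary points follows when $Q_\theta\ne P$. When $Q_\theta=P$, the likelihood equation reduces to $\int\nabla q_\theta=0$. □

## References

Arjovsky, M. and Bottou, L. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

Battey, H., McCullagh, P., and Xiang, D. Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162, 2024.

Che, T., Li, Y., Zhang, R., Hjelm, R. D., Li, W., Song, Y., and Bengio, Y. Maximum-likelihood augmented discrete generative adversarial networks. arXiv:1702.07983, 2017.

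Finke, A. and Thiery, A. H. On importance-weighted autoencoders. arXiv:1907.10477, 2019.

Goodfellow, I. On distinguishability criteria for estimating generative models. arXiv:1412.6515, 2014.

Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. Generative adversarial nets. *NIPS*, 2014.

Hu, Z., Yang, Z., Salakhutdinov, R., and Xing, E. P. On unifying deep generative models. arXiv:1706.00550, 2017.

Huszár, F. Understanding minibatch discrimination in GANs. Blog post, inference.vc, 2016.

Ibragimov, I. A. and Has'minskii, R. Z. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Lee, L. Measures of distributional similarity. *ACL*, 1999.

Lin, Z., Khetan, A., Fanti, G., and Oh, S. PacGAN: The power of two samples in generative adversarial networks. *NeurIPS*, 2018.

Lucas, T., Tallec, C., Verbeek, J., and Ollivier, Y. Mixed batches and symmetric discriminators for GAN training. *ICML*, 2018. arXiv:1806.07185.

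Nowozin, S., Cseke, B., and Tomioka, R. f-GAN: Training generative neural samplers using variational divergence minimization. *NIPS*, 2016.

Poole, B., Alemi, A. A., Sohl-Dickstein, J., and Angelova, A. Improved generator objectives for GANs. arXiv:1612.02780, 2016.

Shannon, M., Poole, B., Mariooryad, S., Bagby, T., Battenberg, E., Kao, D., Stanton, D., and Skerry-Ryan, RJ. Non-saturating GAN training as divergence minimization. arXiv:2010.08029, 2020.
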